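\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, array}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\mathbf{z}_\tau}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\KB}{K_{\mathbf{B}_i}}
\newcommand{\LB}{L_{\mathbf{B}_i}}

\begin{document}

\title[A Short Convergence Proof for VDC with Observers]{A Short Convergence
Proof for Virtual Decomposition Control with Decentralized Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Humaloja, Koivum\"aki,
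Paunonen and Mattila that their decentralized controller-observer achieves
semiglobal exponential tracking for an $n$-DoF open chain manipulator. As in
their work, the model is exact, the friction is monotone and Lipschitz, the
desired velocities are bounded and the observer gains are large enough. We
write the dynamics, observer and controller of every link and joint in one
form, so that a single energy inequality replaces the virtual stability
analysis. The gain conditions become weaker. Our explicit region of attraction
contains the original one when $n\le2$ or when a common bound is used for the
desired joint velocities. In general, one exponent in the original region has
to be corrected if the region alone is to guarantee tracking, as we show by a
counterexample.
\end{abstract}

\maketitle

\section{Introduction}

Virtual decomposition control (VDC) \cite{ZhuBook,Zhu1997} builds a controller
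for a robot out of controllers for its links and joints. Its stability proofs
follow the same decomposition: every part receives a Lyapunov function, whose
derivative contains boundary terms called virtual power flows, and these terms
cancel between neighbors. The pattern is still in use in recent modular designs
\cite{Hej26,YaqMat26}.

When velocities are not measured, they can be replaced by the output of an
observer, see \cite{NicTom90,BerNij93} and the survey \cite{Ber18}. Humaloja,
Koivum\"aki, Paunonen and Mattila \cite{HKPM} brought the passivity-based
observers of \cite{BerNij93} into VDC, and their main result
\cite[Thm.~6.3]{HKPM} is the semiglobal exponential convergence of the tracking
error. Their proof is the only one that we know of. It differentiates four
kinds of Lyapunov functions (for link observers, joint observers, link
controllers and joint controllers) and derives three identities for virtual
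power flows. It then computes a decay rate and inserts it into a variation of
parameters formula in order to bound the link velocities.

The main contribution of this paper is a simpler proof, which rests on two
observations. First, a link and a joint obey the same three equations: with the
Coriolis matrix evaluated at the observed velocity, the Coriolis force is a
monotone map of the velocity, just as the friction is. Hence one computation
(Lemma~\ref{lem:energy}) covers the whole closed loop, and virtual stability is
not needed. Second, the velocity bound requires no decay rate, only that the
energy does not increase. The position errors are the outputs of stable
first-order filters driven by the velocity errors, so the exponential decay
follows afterwards without tracking any constants. As a by-product, the gain
conditions no longer involve the Lipschitz constant of the friction or a lower
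bound on the position gains.

Our result is Theorem~\ref{thm:main}. Its case (a) assumes the gain condition
of \cite{HKPM}, which involves the supremum of the link velocities, and it
contains \cite[Thm.~6.3]{HKPM} as stated. Its case (b) derives that condition
from an explicit bound on the initial error. The region given for this purpose
in \cite{HKPM} has a factor $M_U^k$ where the kinematics produce $M_U^{i-k}$.
Our region contains the corrected one, and the uncorrected one does not by
itself guarantee tracking (Remark~\ref{rem:compare} and
Proposition~\ref{prop:counter}).

Several ingredients are borrowed. The design, the error variables, the filter
equations and the splitting of the Coriolis term come from \cite{HKPM}, and our
energy is the Lyapunov function used there with one term per joint removed.
Adding the controller and observer energies goes back to \cite{BerNij93}. The
internal forces are eliminated by the principle of virtual work \cite{Sic10},
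which is the summed form of the power flow cancellation in \cite{ZhuBook}, see
also \cite[Sect.~2.4]{Hej26}. Regarding a plant and its observer or controller
as copies of one auxiliary system is familiar from contraction theory
\cite{JouFos10}, and adding a small term to an energy to obtain exponential
decay is a standard device \cite{WenBay88}.

The paper is organized in the following way. Section~\ref{sec:math} collects
two elementary facts, and Section~\ref{sec:system} describes the manipulator.
Section~\ref{sec:ctrl} recalls the design and proves the energy inequality.
Convergence is proved in Section~\ref{sec:stability}, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:counter} contains the
counterexample, which plays no role in the convergence proof.

\section{Mathematical Preliminaries} \label{sec:math}

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it.

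\subsection{Dynamics of a Rigid Body}

Let $V\in\mathbb{R}^6$ be the linear/angular velocity of a rigid body in a
body-fixed frame, and let $\omega\in\mathbb{R}^3$ be its angular part. The net
force/moment on the body is $\bM\dot V+\bC(\omega)V+\bG$, where $\bM$ is
constant, symmetric and positive definite and $\bG$ is the gravity vector
\cite[Sect.~2.6.2]{ZhuBook}. The Coriolis matrix $\bC(\omega)$ is linear in
$\omega$ and skew-symmetric. In particular, $\|\bC(\omega)\|\le M_c\|\omega\|$
for some $M_c>0$.

\subsection{First-Order Filters}

If scalar functions $y$ and $h$ satisfy $T\dot y+y=h$ with a constant $T>0$,
then
\begin{equation} \label{eq:filter}
	\frac{d}{dt}(Ty^2)=2y(h-y)\le h^2-y^2 .
\end{equation}
Consequently, if $y(0)=0$ and $|h|\le r$ on $[0,t_1]$, then $|y|\le r$ on
$[0,t_1]$, because $(y^2-r^2)\exp(t/T)$ is nonincreasing there.

\section{The System Model} \label{sec:system}

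We use the model of \cite[Sect.~3]{HKPM}, an open chain of $n$ links with a
fixed base and a free tip. The index $i$ runs over $\{1,\ldots,n\}$. All
quantities of link $i$ are expressed in its base frame $\{\mathbf{B}_i\}$, and
we write $V_i$ for ${}^{\mathbf{B}_i}V$, $\bM_i$ for $\bM_{\mathbf{B}_i}$, and
so on. The force/moment transformation from $\{\mathbf{B}_i\}$ to
$\{\mathbf{B}_{i-1}\}$ is $\bU_i=\bU_i(q_i)$, and
$M_U:=\max\{1,\|\bU_1\|,\ldots,\|\bU_n\|\}$. Rotating a joint does not change
these norms.

\subsection{Kinematics}

With the joint angles $q_i$ and $\bz=[0\ 0\ 0\ 0\ 0\ 1]^T$, the link velocities
are given by $V_0=0$ and $V_i=\bz\dot q_i+\bU_i^TV_{i-1}$. Solving the
recursion gives
\begin{equation} \label{eq:kin}
	V_i=\sum_{k=1}^iJ_{ik}\dot q_k,\qquad
	J_{ik}:=\bU_i^T\cdots\bU_{k+1}^T\bz,\qquad \|J_{ik}\|\le M_U^{i-k},
\end{equation}
where $J_{ii}=\bz$.

\subsection{Link and Joint Dynamics}

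Under the input torques $\tau_i$, the links and joints obey
\begin{subequations} \label{eq:plant}
\begin{align}
	\bM_i\dot V_i+\bC_i(\omega_i)V_i+\bG_i&=F_i^*,\\
	I_{m,i}\ddot q_i+f_{c,i}(\dot q_i)&=\tau_i-\tau_{ai}.
\end{align}
\end{subequations}
Here $\|\bC_i(\omega)\|\le M_{c,i}\|\omega\|$, the inertia $I_{m,i}$ is
positive, and the friction $f_{c,i}$ is nondecreasing with Lipschitz constant
$m_{c,i}$. The load torque is $\tau_{ai}=\bz^TF_i$, where $F_n=F_n^*$ and
$F_i=F_i^*+\bU_{i+1}F_{i+1}$ for $i<n$. Solving this recursion gives
\begin{equation} \label{eq:force}
	\tau_{ak}=\sum_{i=k}^nJ_{ik}^TF_i^* .
\end{equation}

\section{Control with Observers} \label{sec:ctrl}

\subsection{The Observers and the Control Law}

We recall the design of \cite[Sects.~4--5]{HKPM}. The gains $\KB$, $\LB$,
$k_i$, $\ell_i$ and $\lambda_i$ are positive scalars, as in
\cite[Assumption~6.2]{HKPM}, and $L_i:=\ell_i+I_{m,i}^{-1}$. With
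$\dot P_i=V_i$, the observers for link $i$ and joint $i$ are
\begin{equation} \label{eq:obs}
\begin{aligned}
	\hat V_i:=\dot{\hat P}_i&=Z_i-\LB\bM_i^{-1}(\hat P_i-P_i),\\
	\bM_i\dot Z_i&=F_i^*-\bC_i(\hat\omega_i)\hat V_i-\bG_i,\\
	\dot{\hat q}_i&=z_i-L_i(\hat q_i-q_i),\\
	I_{m,i}\dot z_i&=\tau_i-\tau_{ai}-f_{c,i}(\dot{\hat q}_i)
	-\ell_i(\hat q_i-q_i),
\end{aligned}
\end{equation}
where $\hat\omega_i$ is the angular part of $\hat V_i$. For desired
trajectories $q_{id}$, the control law is
\begin{equation} \label{eq:ctrl}
\begin{aligned}
	\dot q_{ir}&=\dot q_{id}+\lambda_i(q_{id}-\hat q_i),\\
	F_{ir}^*&=\bM_i\dot V_{ir}+\bC_i(\hat\omega_i)V_{ir}+\bG_i
	+\KB(V_{ir}-\hat V_i),\\
	\tau_i&=I_{m,i}\ddot q_{ir}+f_{c,i}(\dot q_{ir})+\tau_{air}
	+k_i(\dot q_{ir}-\dot{\hat q}_i).
\end{aligned}
\end{equation}
The required velocities $V_{ir}$ and torques $\tau_{air}$ are computed from
$\dot q_{ir}$ and $F_{ir}^*$ by the recursions of Section~\ref{sec:system}.
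Thus \eqref{eq:kin} and \eqref{eq:force} also hold for the required quantities.

As in \cite{HKPM}, all signals in \eqref{eq:obs}--\eqref{eq:ctrl} are taken to
be exact. Since the control law uses $\ddot q_{id}$, we take $\dot q_{id}$ to
be locally absolutely continuous, and differential relations hold almost
everywhere. The closed loop is then an ordinary differential equation that is
locally Lipschitz in the state $(q,\dot q,\hat q,\dot{\hat q},\hat V)$. Indeed,
$\tau$ is a function of time and this state, and
\eqref{eq:kin}--\eqref{eq:force} determine $\ddot q$ because the total inertia
matrix is positive definite.

\subsection{A Common Form for Links and Joints}

We number the subsystems by $j\in\{1,\ldots,2n\}$ and use the following
notation.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
	& joint $i$ \ ($j=i$) & link $i$ \ ($j=n+i$)\\ \hline
	$v_j,\ \hat v_j,\ v_{jr}$ & $\dot q_i,\ \dot{\hat q}_i,\ \dot q_{ir}$
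	& $V_i,\ \hat V_i,\ V_{ir}$\\
	$\mathcal M_j,\ K_j,\ D_j$ & $I_{m,i},\ k_i,\ I_{m,i}L_i$
	& $\bM_i,\ \KB,\ \LB$\\
	$\Phi_j,\ \Phi_{jr}$ & $\tau_i-\tau_{ai},\ \tau_i-\tau_{air}$
	& $F_i^*,\ F_{ir}^*$\\
	$N_j(\xi)$ & $f_{c,i}(\xi)$ & $\bC_i(\hat\omega_i)\xi+\bG_i$\\
	$g_j$ & $\ell_i(\hat q_i-q_i)$ & $0$\\
	$d_j$ & $0$ & $\bC_i(\hat\omega_i-\omega_i)V_i$
\end{tabular}
\end{center}
The velocity errors of the controller and the observer are $e_j:=v_{jr}-v_j$
and $u_j:=\hat v_j-v_j$, and $e$ and $u$ denote the stacked vectors. After
$Z_i$ and $z_i$ are eliminated by differentiation, \eqref{eq:plant},
\eqref{eq:obs} and \eqref{eq:ctrl} give, for every $j$,
\begin{subequations} \label{eq:common}
\begin{align}
	\mathcal M_j\dot v_j+N_j(v_j)&=\Phi_j+d_j, \label{eq:cp}\\
	\mathcal M_j\dot{\hat v}_j+N_j(\hat v_j)&=\Phi_j-D_ju_j-g_j,
	\label{eq:co}\\
	\mathcal M_j\dot v_{jr}+N_j(v_{jr})&=\Phi_{jr}-K_j(e_j-u_j).
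	\label{eq:cc}
\end{align}
\end{subequations}
Since $f_{c,i}$ is nondecreasing and $\bC_i(\hat\omega_i)$ is skew-symmetric,
at each time we have
\begin{equation} \label{eq:mono}
	(\xi-\xi')^T\bigl(N_j(\xi)-N_j(\xi')\bigr)\ge0
	\quad\text{for all }\xi,\xi'.
\end{equation}
Moreover, \eqref{eq:kin} and \eqref{eq:force} yield
$\sum_ie_{n+i}^T(F_{ir}^*-F_i^*)=\sum_{k=1}^ne_k(\tau_{akr}-\tau_{ak})$. This
is the principle of virtual work, and in the above notation it reads
\begin{equation} \label{eq:work}
	\sum_{j=1}^{2n}e_j^T(\Phi_{jr}-\Phi_j)=0 .
\end{equation}

\subsection{The Energy Inequality}

We impose the following conditions on the gains.

\begin{assumption} \label{ass:gains}
	For all $i$, we have $2\LB>\KB\ge1$ and $2I_{m,i}L_i>k_i$.
\end{assumption}

Define the velocity thresholds $\beta_i$ and the energy $H$ by
\begin{gather}
	\beta_i:=\frac{\sqrt{1+2\LB-\KB}-1}{M_{c,i}},\\
	H:=\frac12\sum_{j=1}^{2n}\bigl(e_j^T\mathcal M_je_j
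	+u_j^T\mathcal M_ju_j\bigr)+\frac12\sum_{i=1}^n\ell_i(\hat q_i-q_i)^2 .
\end{gather}

\begin{lemma} \label{lem:energy}
	Let Assumption~\ref{ass:gains} hold and let $0\le\rho_i<\beta_i$. Then
	there is a $c>0$ such that $\dot H\le-c(\|e\|^2+\|u\|^2)$ whenever
	$\|V_i\|\le\rho_i$ for all $i$.
\end{lemma}

\begin{proof}
	Subtract \eqref{eq:cp} from \eqref{eq:co} and from \eqref{eq:cc}, multiply
	the differences by $u_j^T$ and $e_j^T$, respectively, and sum over $j$. The
	terms with $N_j$ can be dropped by \eqref{eq:mono}, the forces cancel by
	\eqref{eq:work}, and $\sum_ju_j^Tg_j$ is the derivative of the last term of
	$H$. Thus
	\[
	\dot H\le-\sum_{j=1}^{2n}\bigl[K_je_j^T(e_j-u_j)+D_j\|u_j\|^2
	+(e_j+u_j)^Td_j\bigr].
	\]
	We have $\|d_j\|\le b_j\|u_j\|$ with $b_i:=0$ and
	$b_{n+i}:=M_{c,i}\rho_i$. Using also
	$2e_j^Tu_j\le\|e_j\|^2+\|u_j\|^2$, we get
	\[
	2\dot H\le-\sum_{j=1}^{2n}\bigl[K_j\|e_j\|^2-2b_j\|e_j\|\|u_j\|
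	+(2D_j-K_j-2b_j)\|u_j\|^2\bigr].
	\]
	The $j$th bracket is a positive definite form in $(\|e_j\|,\|u_j\|)$ if
	$b_j^2<K_j(2D_j-K_j-2b_j)$. For a joint this is the assumption
	$2I_{m,i}L_i>k_i$. For a link it holds because $K_j\ge1$ and
	$\rho_i<\beta_i$ means $b_j^2<2D_j-K_j-2b_j$.
\end{proof}

\section{Stability of the Entire System} \label{sec:stability}

The position errors are described by $w_i:=\lambda_i(q_{id}-\hat q_i)$ and
$s_i:=u_i+\ell_i(\hat q_i-q_i)$, which satisfy the filter equations
\begin{equation} \label{eq:ws}
	\lambda_i^{-1}\dot w_i+w_i=e_i-u_i,\qquad
	I_{m,i}\dot s_i+s_i=f_{c,i}(\dot q_i)-f_{c,i}(\dot{\hat q}_i).
\end{equation}
The first follows from $w_i=\dot q_{ir}-\dot q_{id}$. The second is
\eqref{eq:co} minus \eqref{eq:cp} for $j=i$, since $D_i=I_{m,i}\ell_i+1$. We
keep the error vector $\bx:=(e,u,s)$ and the constants of \cite{HKPM},
\[
	\alpha_m:=\min_i\min\{\min\sigma(\bM_i),\,I_{m,i}\},\quad
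	\alpha_M:=\max_i\max\{\max\sigma(\bM_i),\,I_{m,i}+\ell_i^{-1}\},
\]
where $\sigma$ is the spectrum. As
$\ell_i(\hat q_i-q_i)^2=\ell_i^{-1}(s_i-u_i)^2\le2\ell_i^{-1}(s_i^2+u_i^2)$,
we have
\begin{equation} \label{eq:Hbounds}
	\frac{\alpha_m}{2}\bigl(\|e\|^2+\|u\|^2\bigr)\le H\le\alpha_M\|\bx\|^2 .
\end{equation}

\begin{theorem} \label{thm:main}
	Let Assumption~\ref{ass:gains} hold. Consider a maximal solution of the
	closed loop \eqref{eq:kin}--\eqref{eq:ctrl} that satisfies one of the
	following conditions.
	\begin{enumerate}
	\item[(a)] $\sup_t\|V_i(t)\|<\beta_i$ for all $i$.
	\item[(b)] $\sup_{t\ge0}|\dot q_{id}(t)|\le M'_{d,i}$ and
	$\hat q_i(0)=q_{id}(0)$ for all $i$, and
	\begin{equation} \label{eq:roa}
		\|\bx(0)\|<\min_{1\le i\le n}\sqrt{\frac{\alpha_m}{\alpha_M}}\;
		\frac{\beta_i-\sum_{k=1}^iM_U^{i-k}M'_{d,k}}{4\sum_{k=1}^iM_U^{i-k}} .
	\end{equation}
	\end{enumerate}
	Then the solution exists for all $t\ge0$, and $\bx$ and the tracking errors
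	$q_{id}-q_i$ tend to zero exponentially.
\end{theorem}

\begin{proof}
	We first show that (b) implies (a). Put
	$R:=\sqrt{\alpha_M/\alpha_m}\,\|\bx(0)\|$. By \eqref{eq:roa} there are
	numbers $\rho_i$ with
	\begin{equation} \label{eq:rho}
		\sum_{k=1}^iM_U^{i-k}(M'_{d,k}+4R)<\rho_i<\beta_i .
	\end{equation}
	Suppose that $\|V_i\|\ge\rho_i$ for some $i$ at some time, and let
	$t_1\ge0$ be the first such time. On $[0,t_1]$ we have $H\le H(0)$ by
	Lemma~\ref{lem:energy} (trivially so if $t_1=0$), and hence
	$\|e\|^2+\|u\|^2\le2R^2$ by \eqref{eq:Hbounds}. For every joint $k$ this
	gives $|e_k|\le2R$ and $|e_k-u_k|\le2R$. As $w_k(0)=0$, the first filter in
	\eqref{eq:ws} gives $|w_k|\le2R$, and so
	\[
	|\dot q_k|=|\dot q_{kd}+w_k-e_k|\le M'_{d,k}+4R\quad\text{on }[0,t_1].
	\]
	Now \eqref{eq:kin} and \eqref{eq:rho} imply $\|V_i(t_1)\|<\rho_i$ for all
	$i$, a contradiction.

	Assume now (a), so that Lemma~\ref{lem:energy} applies at all times with
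	one constant $c$. For $\varepsilon>0$ let
	$W:=H+\varepsilon\sum_i(\lambda_i^{-1}w_i^2+I_{m,i}s_i^2)$, which is a
	positive definite quadratic form in $(\bx,w)$. Applying \eqref{eq:filter}
	to both equations in \eqref{eq:ws} gives
	\[
	\dot W\le-c\bigl(\|e\|^2+\|u\|^2\bigr)+\varepsilon\sum_{i=1}^n
	\bigl[(e_i-u_i)^2+m_{c,i}^2u_i^2-w_i^2-s_i^2\bigr].
	\]
	For small $\varepsilon$ the right-hand side is negative definite in
	$(\bx,w)$, so $\dot W\le-\gamma W$ for some $\gamma>0$. Thus $\bx$, $w$ and
	\[
	q_{id}-q_i=\lambda_i^{-1}w_i+\ell_i^{-1}(s_i-u_i)
	\]
	are bounded by a multiple of $\sqrt{W(0)}\exp(-\gamma t/2)$. In particular
	the state is bounded on bounded time intervals, and the solution is global.
\end{proof}

The radius in \eqref{eq:roa} tends to infinity when all the $\LB$ do and the
other parameters are fixed, so the convergence is semiglobal.

\begin{remark} \label{rem:compare}
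	We compare Theorem~\ref{thm:main} with \cite[Thm.~6.3]{HKPM}. There it is
	assumed that $q_{id}$ is bounded, $|\dot q_{id}|\le M'_{d,i}$,
	$\hat q_i(0)=q_{id}(0)$, the friction is odd, and
	\begin{gather}
		\KB>1,\qquad 2I_{m,i}L_i>\max\{2,m_{c,i}^2+k_i\},\qquad
		4\lambda_i>\alpha_M^{-1}, \label{eq:old1}\\
		\LB>M_{c,i}M_{v,i}\bigl(1+\tfrac12M_{c,i}M_{v,i}\bigr)+\tfrac12\KB,
		\qquad M_{v,i}:=\sup_t\|V_i(t)\|, \label{eq:old2}\\
		\|\bx(0)\|<\min_{1\le i\le n}\sqrt{\frac{\alpha_m}{\alpha_M}}\;
		\frac{\beta_i-\sum_{k=1}^iM_U^{k}M'_{d,k}}
		{1+\sum_{k=1}^iM_U^{k}\frac{16\lambda_k}{4\lambda_k-\alpha_M^{-1}}} .
		\label{eq:old3}
	\end{gather}
	Conditions \eqref{eq:old1}--\eqref{eq:old2} imply
	Assumption~\ref{ass:gains}, and \eqref{eq:old2} is a rearrangement of
	$M_{v,i}<\beta_i$. Hence case (a) contains \cite[Thm.~6.3]{HKPM} as stated.

	The argument in \cite{HKPM} is also meant to derive \eqref{eq:old2}, which
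	depends on the solution, from \eqref{eq:old3}. Here this is done by case
	(b). The denominator in \eqref{eq:roa} equals $4\sum_{k=1}^iM_U^{k-1}$ and
	is smaller than the one in \eqref{eq:old3}. Therefore \eqref{eq:old3}
	implies \eqref{eq:roa} once $M_U^k$ in its numerator is replaced by the
	factor $M_U^{i-k}$ from \eqref{eq:kin}. No replacement is needed if
	$\sum_{k\le i}M_U^{i-k}M'_{d,k}\le\sum_{k\le i}M_U^kM'_{d,k}$ for all $i$.
	This holds for $n\le2$ and, by the rearrangement inequality, whenever
	$M'_{d,1}\le\cdots\le M'_{d,n}$, in particular for a common bound. In
	general a correction is unavoidable, as the next result shows.
\end{remark}

\begin{proposition} \label{prop:counter}
	There are a planar manipulator, gains satisfying
	Assumption~\ref{ass:gains}, a smooth desired trajectory and a closed-loop
	solution for which all the hypotheses listed in Remark~\ref{rem:compare}
	except \eqref{eq:old2} hold, but the tracking error does not tend to zero.
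\end{proposition}

\begin{proof}
	The construction is given in Appendix~\ref{app:counter}.
\end{proof}

\section{Conclusions} \label{sec:concl}

We derived the semiglobal exponential convergence of the controller-observer of
\cite{HKPM} from one energy inequality and one estimate for a scalar filter.
The inequality uses only the monotonicity of the friction and Coriolis maps,
the principle of virtual work and the linear bound on the Coriolis matrix. The
proof needs weaker gain conditions than the original one, and it gives the
region of attraction \eqref{eq:roa} for any number of links.

\appendix

\section{Proof for Proposition~\ref{prop:counter}} \label{app:counter}

In a long straight arm, a slow motion of the first joint moves the last link
fast enough to destabilize its observer. We prescribe such a motion and then
construct a desired trajectory that produces it.

Take $n\ge3$ links of unit length with parallel joint axes. Each has unit mass,
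its center of mass at the distal end, and unit inertia tensor about that point.
All velocities will be planar, so as in \cite[Sect.~7]{HKPM} we keep two linear
components and one angular component:
\[
	\bM_i=\bM:=\begin{bmatrix}1&0&0\\0&1&1\\0&1&2\end{bmatrix},\qquad
	\bC_i(\omega)=\omega S,\qquad
	S:=\begin{bmatrix}0&-1&-1\\1&0&0\\1&0&0\end{bmatrix}.
\]
Let $f_{c,i}(\xi)=\xi$, $I_{m,i}=k_i=\ell_i=\lambda_i=1$ and $\KB=\LB=2$. Then
Assumption~\ref{ass:gains} and \eqref{eq:old1} hold, and $M_U$ and
$\beta:=\beta_i>0$ do not depend on $n$.

Let $a$ be $4\pi$-periodic with mean zero and $|a|\le27$, and let
$\theta\in[0,1]$. Prescribe the periodic motion
\[
	\dot q_1=\omega:=\frac{\theta a}{n-1},\qquad q_2=\cdots=q_{n-1}=0,\qquad
	q_n=\frac\pi2 .
\]
All the $J_{ik}$ are then constant, $J_{nk}=[n-k,\,0,\,1]^T$ and
$V_n=[\theta a,\,0,\,\omega]^T$. By \eqref{eq:cp} and \eqref{eq:co}, the
observer equation for $\eta:=\hat V_n-V_n$ is
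\begin{equation} \label{eq:eta}
	\bM\dot\eta=-2\eta-(\omega+\eta_3)S\eta-\eta_3SV_n .
\end{equation}
Its third row minus its second row reads $\dot\eta_3=2\eta_2-2\eta_3$.

\subsection{A Small Periodic Observer Error}

Let $\mathcal P_\theta$ be the time-$4\pi$ map of \eqref{eq:eta}. It is defined
on a neighborhood of $0$ independent of $\theta$ and is jointly continuous. Let
$\Pi_\theta$ be its derivative at $0$. Since $\Pi_0=\exp(-8\pi\bM^{-1})$, we
have $\det(I-\Pi_0)>0$.

For $\theta=1$ and $n\to\infty$, the linearization of \eqref{eq:eta} tends to
$\bM\dot\eta=-2\eta-a\eta_3[0,1,1]^T$. With $\phi:=\eta_3\exp(3t)$ this is
equivalent to
\[
	\dot\eta_1=-2\eta_1,\qquad \eta_2=\eta_3+\tfrac12\dot\eta_3,\qquad
	\ddot\phi=(5-2a)\phi .
\]
Take first $a=27$ on $[0,2\pi)$ and $a=-27$ on $[2\pi,4\pi)$. On the first
interval $\ddot\phi=-49\phi$, which returns $(\phi,\dot\phi)$ to its initial
value, and on the second $\ddot\phi=59\phi$. The Floquet multipliers are thus
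$\exp(-8\pi)$ and $\exp(2\pi(-6\pm\sqrt{59}))$, exactly one of which exceeds
$1$. A monodromy matrix depends continuously on the coefficients in $L^1$.
Hence we can fix a smooth mollification $a$ of this square wave and a large $n$
such that
\begin{equation} \label{eq:choice}
	\det(I-\Pi_1)<0\qquad\text{and}\qquad \frac{27M_U}{n-1}<\beta .
\end{equation}

We use two properties of the Brouwer degree \cite[Ch.~1]{Dei85}. The degree on
a small ball about a nondegenerate zero is the sign of the Jacobian
determinant, and the degree is constant along a homotopy with no zeros on the
boundary. For every small $\delta>0$, the maps $\mathrm{id}-\mathcal P_0$ and
$\mathrm{id}-\mathcal P_1$ have degrees $1$ and $-1$ on the ball of radius
$\delta$. So for some $\theta\in[0,1]$ the map $\mathcal P_\theta$ has a fixed
point of norm $\delta$. It gives a periodic solution $\eta$ of \eqref{eq:eta},
which has no zeros by uniqueness and is $O(\delta)$, uniformly in time, by
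Gronwall's inequality.

\subsection{The Desired Trajectory}

Put $\hat q=q$, $\hat V_i=V_i$ for $i<n$ and $\hat V_n=V_n+\eta$, and let
$\tau$ be the torque that produces the prescribed motion. Then \eqref{eq:plant}
holds, and so does \eqref{eq:obs} with $\hat P_i$, $Z_i$ and $z_i$ defined by
its first and third lines. Let $J_i:=[J_{i1},\ldots,J_{ii},0,\ldots,0]$. By
\eqref{eq:force} and \eqref{eq:common}, the control law returns this $\tau$
exactly when $r:=\dot q_r-\dot q$ satisfies
\begin{equation} \label{eq:r}
	A\dot r+B(t)r=J_n^T(2\eta-\eta_3SV_n),
\end{equation}
where $A:=I+\sum_iJ_i^T\bM J_i$ and
$B:=2I+\sum_iJ_i^T(2I+\hat\omega_iS)J_i$. The matrix $A$ is constant and
positive definite, and $r^TBr\ge2\|r\|^2$. The homogeneous equation is
therefore exponentially stable, uniformly in $\delta$, and \eqref{eq:r} has a
periodic solution $r=O(\delta)$.

This solution is not identically zero. Indeed, the $k$th entry on the
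right-hand side of \eqref{eq:r} is
$(n-k)(2\eta_1+\omega\eta_3)+(2-\theta a)\eta_3$. If all entries vanished on an
interval where $a<0$, we would have $\eta_3=\eta_1=0$ there, and then
$\eta_2=\eta_3+\frac12\dot\eta_3=0$, although $\eta$ has no zeros.

Finally, solve $\dot y+y=r$ with $y(0)=0$ and set $q_d:=q+y$. Then
$\dot q_d+(q_d-\hat q)=\dot q+r$, so all of \eqref{eq:ctrl} holds. The
trajectory $q_d$ is smooth and bounded, and $q_d(0)=\hat q(0)$. We may take
$M'_{d,1}=27/(n-1)+O(\delta)$ and $M'_{d,k}=O(\delta)$ for $k\ge2$. By
\eqref{eq:choice}, the right-hand side of \eqref{eq:old3} has a positive limit
as $\delta\to0$, whereas $\|\bx(0)\|=O(\delta)$. Thus \eqref{eq:old3} holds for
small $\delta$. However, the tracking error $y$ approaches the periodic
solution of $\dot y+y=r$, which is not identically zero. \qed

\end{document}
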